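# Learning Markov Networks of Treewidth $k$: The Price of Going Beyond Trees Is $k^{\Theta(k)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum-likelihood tree model of a data set is found by a spanning tree computation. For Markov networks of treewidth $k\ge2$ the problem is NP-hard. The best known polynomial-time algorithm, due to Karger and Srebro (2001), recovers a $1/(8^k\,k!\,(k+1)!)$ fraction of the optimal log-likelihood gain over the independent model. Whether the loss must grow with $k$ has remained open, and to our knowledge even an approximation scheme had not been excluded. We show that the best achievable ratio is $k^{\Theta(k)}$, unless RP = NP. Approximation within $\lfloor k/2\rfloor!/2^{O(k)}$ is NP-hard, even on binary data and even if the learner may return a network of any larger constant treewidth. We also give a randomized algorithm with ratio $6^{k+1}(k+1)!$, which halves the exponent of the previous guarantee, and we rule out an approximation scheme for every $k\ge2$.

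## 1 Introduction

The log-likelihood of a tree-structured model is a sum of pairwise mutual informations, up to a constant. The best tree is therefore a maximum-weight spanning tree (Chow & Liu, 1968). But trees miss every dependence that appears only in larger groups of variables. If one bit is the parity of two independent uniform bits, for example, all three pairs are independent, and no tree improves on a product distribution.

Markov networks of treewidth $k$ capture interactions among up to $k+1$ variables and keep exact inference polynomial for fixed $k$. Finding the most likely one is NP-hard already for $k=2$ (Srebro, 2001). Karger and Srebro (2001) gave an approximation algorithm whose ratio does not depend on the number of variables, but grows as $k^{(2+o(1))k}$. This leaves the question:

> *How much likelihood must an efficient learner lose as the treewidth grows?*

We show that the loss is superexponential in $k$, and we determine its logarithm asymptotically within a factor of two. Our contributions are:

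- A rounding method with approximation ratio $6^{k+1}(k+1)!=k^{(1+o(1))k}$ (Sections 5 and 6.1).
- NP-hardness of approximation within $k^{(1/2-o(1))k}$, which persists when the learner is allowed a larger treewidth than its competitor (Section 6.2). This is the main result.
- NP-hardness of approximation within any factor below $8/7$, for every $k\ge2$ (Section 6.2).

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$. Logarithms are natural.

**Data.** A data set is an explicit list of joint values of a set $V$ of $n$ discrete variables. For $v\in V$ and $S\subseteq V\setminus\{v\}$, let $I(v;S)\ge0$ be the mutual information between $X_v$ and $X_S$ under the empirical distribution.

**Structures.** A *$k$-structure* $G$ consists of an ordering of $V$ and, for each $v$, a set $\mathrm{pa}(v)$ of at most $k$ earlier vertices, called its *parents*. Two vertices are adjacent if one is a parent of the other. Every parent set must be a clique.

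The resulting graphs are exactly the chordal graphs with cliques of size at most $k+1$. A graph has treewidth at most $k$ if and only if it is a subgraph of one of them.

**Markov networks.** A distribution factorizes over the cliques of a structure if and only if it has the form $\prod_v q(x_v\mid x_{\mathrm{pa}(v)})$. The empirical conditionals maximize its likelihood (Lauritzen, 1996).

## 3 Maximum-Likelihood Structure Learning

The average log-likelihood of the best model on $G$ exceeds that of the best product distribution by the *gain* $J(G)$ defined below. Following Karger and Srebro (2001), we measure approximation by this quantity.

> **Maximum-likelihood network of treewidth $k$**
> $$\mathrm{OPT}_k:=\max_{G\text{ a }k\text{-structure}}J(G),\qquad J(G):=\sum_{v\in V}I(v;\mathrm{pa}(v)).\tag{1}$$

An algorithm has *ratio* $\alpha$ if it returns a $k$-structure of expected gain at least $\mathrm{OPT}_k/\alpha$. Throughout, $k$ is a constant, and the degree of a polynomial running time may depend on it. Maximum-likelihood learning of Bayesian networks whose moral graph has treewidth at most $k$ has the same optimum, so our results apply to it too.

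### 3.1 Structure Learning as Hyperedge Covering

For a hypergraph $\mathcal H$ on $V$, let $\mathrm{cov}(G)$ be the number of hyperedges that are cliques of $G$. Weak parity biases turn this count into a likelihood, as observed by Srebro (2001). We need the following form of his reduction.

**Proposition 1 (Hypergraphs as data).** *Fix $d\ge2$, $K\ge1$ and $\varepsilon>0$. Given a nonempty $d$-uniform hypergraph, one can compute in polynomial time a binary data set and a number $\lambda>0$ such that every $K$-structure satisfies*
$$(1-\varepsilon)\lambda\,\mathrm{cov}(G)\le J(G)\le(1+\varepsilon)\lambda\,\mathrm{cov}(G).$$

The proof is in Appendix A.

## 4 Exploiting Additive Structure

A *sequence* is a tuple of at most $k+1$ distinct variables. For $\sigma=(v_1,\dots,v_j)$ with $j\ge1$, let $\sigma^-=(v_1,\dots,v_{j-1})$ and
$$w(\sigma):=I(v_j;\{v_1,\dots,v_{j-1}\}).$$

**Definition 1 (Windmill farm; Karger & Srebro, 2001).** A *windmill farm* is a set $\mathcal W$ of nonempty sequences, closed under taking nonempty prefixes, in which each variable is the last entry of at most one sequence.

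A farm defines a $k$-structure. The parents of a variable are its predecessors in the sequence that it ends, and all other variables are isolated. The gain of this structure is the additive weight $w(\mathcal W)=\sum_{\sigma\in\mathcal W}w(\sigma)$.

**Proposition 2 (Karger & Srebro, 2001).** *Some windmill farm has weight at least $\mathrm{OPT}_k/(k+1)!$.*

We include the short proof in Appendix A.

## 5 A Rounding Method for Windmill Farms

Like Karger and Srebro, we use a linear program with one variable per sequence:
$$\max_{y\ge0,\ y_\emptyset=1}\ \sum_{\sigma\ne\emptyset}w(\sigma)y_\sigma
\quad\text{s.t.}\quad
\sum_{\substack{\tau\text{ extends }\sigma\\ \tau\text{ ends in }v}}y_\tau\le y_\sigma
\quad\text{for all }\sigma\text{ and }v\notin\sigma.\tag{2}$$
The constraints include $\sigma=\emptyset$. The indicator of any farm is feasible, and every feasible $y$ has $y_\sigma\le y_{\sigma^-}$.

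We sample sequences from the top down, as in Garg et al. (2000), and thin the sample by a constant factor at each step. When a variable ends several sampled sequences, the longest has priority. A sequence can then lose only to rivals that have been thinned at least as often, and the expected number of such rivals is bounded by a geometric series.

> **Algorithm 1: Longest-first rounding**
> 1. Solve (2).
> 2. Independently *keep* each nonempty $\sigma$ with probability $y_\sigma/(3y_{\sigma^-})$, or with probability $0$ if $y_\sigma=0$.
> 3. Call $\sigma$ *reached* if all its nonempty prefixes, including itself, are kept.
> 4. Call $\sigma$ *beaten* if some reached $\tau\ne\sigma$ has the same last entry and $|\tau|\ge|\sigma|$.
> 5. Return the nonempty reached sequences that have no beaten prefix.

## 6 Approximation Guarantees and Hardness

### 6.1 How much likelihood can be recovered?

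**Theorem 1 (Approximation guarantee).** *Algorithm 1 runs in polynomial time for every fixed $k$. It returns a windmill farm of expected gain at least*
$$\frac{\mathrm{OPT}_k}{6^{k+1}(k+1)!}.$$

The proof is in Appendix A. The ratio improves on $8^kk!(k+1)!$ for every $k\ge3$.

### 6.2 Hardness of Structure Learning

**Theorem 2 (Superexponential hardness).** *Fix $K\ge k\ge2$ and let $r=\lfloor k/2\rfloor$. Given a binary data set and $\gamma>0$, it is NP-hard to distinguish*
$$\mathrm{OPT}_k\ge\gamma\qquad\text{from}\qquad\mathrm{OPT}_K<\frac{1000^r}{r!}\,\gamma,$$
*provided that $r!\ge1000^r$.*

The constant is not optimized, and the proviso requires $k$ in the thousands. A simpler reduction covers all widths.

**Theorem 3 (No approximation scheme).** *For every $k\ge2$, approximating (1) within any constant factor below $8/7$ is NP-hard.*

Both proofs are in Appendix B. A randomized algorithm can be repeated and its best output kept, so Theorems 1 and 2 give the following.

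**Corollary.** *Unless RP = NP, the infimum $\alpha_k$ of the ratios achievable in randomized polynomial time satisfies*
$$k^{k/2}\,2^{-O(k)}\le\alpha_k\le k^{k}\,2^{O(k)}.$$

**Discussion.** Theorem 2 rests on a gadget built from a forest with $m$ layers. Its variables, called hubs, are each shared by many unrelated nodes. Bounded treewidth allows a typical hub to be tied to the ancestors of only one of these nodes.

The gadget is tested on random subtrees drawn from a Label Cover instance. If the instance is satisfiable, some structure gives the subtree a clique containing $\Omega(m^2)$ pairs of hubs in expectation. Otherwise every structure gives $O(m)$ pairs.

We thus obtain a gap of order $m$ by adding only two variables to each hyperedge. When gadgets are nested, a large clique is needed only by the next stage, so its share of the width can then be reused. This allows $k/2$ stages, with $m$ decreasing from about $k/2$, and their gaps multiply to a factorial.

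## 7 Related Work

**Approximating the most likely structure.** The closest works are Karger and Srebro (2001) and Srebro (2001). The gain objective, windmill farms, the relaxation over sequences and the parity encoding are theirs. In our upper bound only the rounding is new. Dasgupta (1999) proved approximation guarantees and constant-factor hardness for polytrees, measured in negative log-likelihood.

**Learning thin models.** Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) give efficient algorithms when the distribution is itself close to a model of bounded treewidth. Our data sets carry no such promise. Finite-sample guarantees are known for trees (Bhattacharyya et al., 2021) and for polytrees with a known skeleton (Choo et al., 2023). For arbitrary data there are heuristics (Bach & Jordan, 2001; Elidan & Gould, 2008), convex relaxations (Kumar & Bach, 2013) and exponential-time exact algorithms (Korhonen & Parviainen, 2013).

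**Hardness by composition.** Our basic test is a symmetric version of the set cover gadget of Lund and Yannakakis (1994). Composing such tests along a tree is the idea behind the hardness of group Steiner tree (Halperin & Krauthgamer, 2003). Inequality (6) is an analogue of the resistance bound for percolation on trees (Lyons, 1992), and we sum it by the classical argument for Knopp's harmonic-mean inequality. The new ingredients are the shared hubs, a soundness bound that is linear in the mass of available hubs, and the nesting that reuses width.

## 8 Conclusion

The approximation threshold for maximum-likelihood Markov networks of treewidth $k$ is $k^{\Theta(k)}$. In particular, no efficient learner has a ratio that is constant, polynomial or singly exponential in $k$, unless RP = NP. We have not determined the constant in the exponent, which lies between $1/2$ and $1$.

## Appendix A: Proofs

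### A.1 Proof of Proposition 1

Write $\chi_S(x)=\prod_{v\in S}x_v$. Construct a polynomial-size list $\Omega$ of points of $\{\pm1\}^V$ that is uniform on any $K+1+d$ coordinates (Alon et al., 1986). Let $1/\eta$ be a large integer and put $A=|\mathcal H|/\eta$. The data set contains $A+\sum_{h\in\mathcal H}\chi_h(x)$ copies of each $x\in\Omega$.

For nonempty $S$ with $|S|\le K+1$, the empirical mean of $\chi_S$ is $1/A$ if $S\in\mathcal H$, and $0$ otherwise. Relative to the uniform measure, the marginal on $S$ therefore has density $1+f_S$, where
$$f_S=\frac1A\sum_{h\in\mathcal H,\ h\subseteq S}\chi_h,\qquad|f_S|\le\eta.$$
In particular, each single variable is uniform.

Fix $v$ and let $S=\mathrm{pa}(v)$. Let $\mathcal H_v$ consist of the hyperedges $h$ with $v\in h\subseteq S\cup\{v\}$, and put $g=A^{-1}\sum_{h\in\mathcal H_v}\chi_{h\setminus\{v\}}$. Then $|g|\le\eta$, and the conditional mean of $X_v$ given $X_S$ is $g/(1+f_S)$.

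A sign with mean $\theta$ has relative entropy $\varphi(\theta)=\theta^2/2+O(\theta^4)$ from a uniform sign. With expectations under the uniform measure,
$$I(v;S)=\mathbb E\Big[(1+f_S)\,\varphi\Big(\frac g{1+f_S}\Big)\Big]
=(1+O(\eta))\frac{\mathbb E g^2}{2}
=(1+O(\eta))\frac{|\mathcal H_v|}{2A^2}.$$
Every member of $\mathcal H_v$ is a clique. Every hyperedge that is a clique belongs to exactly one $\mathcal H_v$, that of its last vertex. Sum over $v$, set $\lambda=1/(2A^2)$ and take $\eta$ small. ∎

### A.2 Proof of Proposition 2

Color an optimal structure properly with $[k+1]$, by giving each vertex in turn a color unused by its parents. Then permute the colors uniformly at random.

For each $v$, list $\mathrm{pa}(v)\cup\{v\}$ in the order of the structure as $\sigma_v=(v_1,\dots,v_j)$. Call $\sigma_v$ *aligned* if $v_i$ has color $i$ for every $i$. Its entries form a clique, so this happens with probability at least $1/(k+1)!$.

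Let $\mathcal W$ consist of all nonempty prefixes of aligned sequences. Suppose a member of $\mathcal W$ ends in a vertex $u$ of color $i$. Its other entries are parents of $u$ with colors $1,\dots,i-1$. The parents of $u$ have distinct colors, so this member is determined by $u$. Hence $\mathcal W$ is a farm. Weights are nonnegative, so
$$\mathbb E\,w(\mathcal W)\ge\sum_v\frac{w(\sigma_v)}{(k+1)!}=\frac{\mathrm{OPT}_k}{(k+1)!}.\qquad∎$$

### A.3 Proof of Theorem 1

The output is closed under nonempty prefixes. Of two reached sequences with the same last entry, at least one is beaten. The output is therefore a farm.

Fix $\sigma$ with $y_\sigma>0$, and let $\sigma_i$ be its prefix of length $i$. The sequence $\sigma$ is reached with probability $3^{-|\sigma|}y_\sigma$. Condition on this event. The coins of all sequences other than the prefixes of $\sigma$ remain independent.

Let $1\le j\le|\sigma|$, and let $v$ be the last entry of $\sigma_j$. A *rival* is a sequence $\tau\ne\sigma_j$ that ends in $v$ and has $|\tau|\ge j$. A rival has distinct entries, so it cannot extend $\sigma_j$. Its longest common prefix with $\sigma$ is thus some $\sigma_i$ with $i<j$, and it is reached with conditional probability
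$$3^{-(|\tau|-i)}\frac{y_\tau}{y_{\sigma_i}}\le3^{-(j-i)}\frac{y_\tau}{y_{\sigma_i}}.$$
Apply the constraint of (2) for $\sigma_i$ and $v$, and sum over $i$. The expected number of reached rivals is at most $\sum_{i=0}^{j-1}3^{-(j-i)}<1/2$.

So each event "$\sigma_j$ is not beaten" has conditional probability above $1/2$. These events are decreasing in the coins. By the inequality of Harris (1960), the probability of an intersection of decreasing events is at least the product of their probabilities. Hence $\sigma$ is returned with probability at least $6^{-|\sigma|}y_\sigma$.

The expected gain is therefore at least $6^{-(k+1)}$ times the value of (2). That value is at least $\mathrm{OPT}_k/(k+1)!$ by Proposition 2.

The program has size $n^{O(k)}$. By Pinsker's inequality, a nonzero weight is at least inverse polynomial in the number of data points. Weights can thus be computed to any constant relative accuracy, and the strict inequality above absorbs this error. ∎

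## Appendix B: Computational Hardness

In this appendix $N$ is a large constant, chosen last. Constants in $O(\cdot)$ depend only on $k$ and $K$.

### B.1 Random vertices in a structure

Call a random vertex *spread* if it takes each value with probability at most $1/N$.

**Lemma 1.** *The following hold in any fixed $K$-structure.*

1. *If $v$ is spread conditionally on $u$, then $\Pr[v\in\mathrm{pa}(u)]\le K/N$.*
2. *If $u,u'$ are independent and spread, they are equal or adjacent with probability at most $(2K+1)/N$.*
3. *If, in addition, $v$ is spread conditionally on $u$ and also conditionally on $u'$, then $v$ is adjacent to both with probability at most $(4K+1)/N$.*

*Proof.* Part 1 holds because $u$ has at most $K$ parents. Part 2 follows by applying it in both directions. For part 3, suppose $v$ is adjacent to both. Either $v$ is a parent of one of them, or both are parents of $v$. In the latter case they are equal or adjacent. ∎

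### B.2 Proof of Theorem 3

Consider CNF formulas with three distinct variables per clause. For every $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most a $7/8+\varepsilon$ fraction of the clauses (Håstad, 2001).

Create the following vertices:

- a set $W$ of $k-2$ vertices, and $N$ *anchors*;
- a *twin* $(x,a_0,a_1)$ for each variable $x$ and ordered pair of anchors;
- a *clause vertex* for each clause and each choice of one twin per variable in it.

A clause vertex $q$ has one hyperedge per literal. If the literal is satisfied by $x=b$, and the chosen twin is $u=(x,a_0,a_1)$, the hyperedge is $W\cup\{a_b,u,q\}$. Let $L$ be the number of clause vertices.

Given a satisfying assignment, make $W$ a clique and give each anchor the parents $W$. If $x$ has value $b$, give $(x,a_0,a_1)$ the parents $W\cup\{a_b\}$. Give each clause vertex the rest of the hyperedge of one true literal as parents. This is a $k$-structure with $\mathrm{cov}\ge L$.

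Conversely, fix any $k$-structure. Choose an independent uniform twin $(x,a_0,a_1)$ for each variable, and set $x=1$ exactly when this twin is adjacent to $a_1$. A uniform clause now determines a uniform clause vertex $q$.

By Lemma 1, with probability $1-O(1/N)$, the vertex $q$ is not a parent of any vertex in its hyperedges, and none of its three twins is adjacent to both of its anchors. In that case a covered hyperedge $h\ni q$ has $h\setminus\{q\}=\mathrm{pa}(q)$. So at most one is covered, and its literal is true. In the negative case, this gives $\mathrm{cov}\le(7/8+\varepsilon+O(1/N))L$. Proposition 1 finishes the proof. ∎

### B.3 The basic test

**Lemma 2.** *For every $\delta>0$ there is an integer $R\ge2$ for which the following problem is NP-hard. The input is a set $D$ and a list of subsets of size at most $2R$, called tests. A uniform test $Y$ satisfies $\Pr[i\in Y]=R/|D|$ for every $i\in D$. One must distinguish two cases.*

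- **Yes:** *Some $D^*\subseteq D$ of size $|D|/R$ meets every test exactly once.*
- **No:** *For every $p\in[0,1]^D$, the number $q=\mathbb E\big[1-\prod_{i\in Y}(1-p_i)\big]$ satisfies*
$$\sum_i\Pr[i\in Y]\,p_i\ \ge\ q+\frac{q^2}{16}-\delta.\tag{3}$$

*Proof.* A Label Cover instance is a simple biregular bipartite graph on $U\cup W$ with maps $\pi_{uw}:[R]\to[R']$ on its edges. A labeling satisfies $uw$ if $\pi_{uw}$ sends the label of $u$ to that of $w$. For suitable constants $R,R'$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

Let $D=U\times[R]$. Choose a uniform $w\in W$, independent uniform neighbors $u_0,u_1$ of $w$, and a uniform function $z:[R']\to\{0,1\}$. Put
$$Y=Y_0\cup Y_1,\qquad Y_b=\{(u_b,a):z(\pi_{u_bw}(a))=b\}.$$
The two parts are disjoint, even when $u_0=u_1$. Thus $\Pr[i\in Y]=1/|U|=R/|D|$. A satisfying labeling $(a_u)$ gives the set $D^*=\{(u,a_u):u\in U\}$ required in the Yes case.

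For the No case, first let $p$ be the indicator of a set $E$. Call $u$ *active* if $E$ contains some $(u,a)$, and fix one such label $a_u$. Let $f$ be the fraction of active vertices. Then $q\le2f$. By Jensen's inequality, $u_0$ and $u_1$ are both active with probability at least $f^2$.

The probability that both are active and their labels have the same projection is at most $\delta$. Otherwise, labeling each $w$ from a random neighbor would satisfy more than a $\delta$ fraction of the edges in expectation. When the projections differ, both labels belong to $Y$ with probability $1/4$. Therefore
$$\mathbb E|Y\cap E|-q\ \ge\ \Pr[|Y\cap E|\ge2]\ \ge\ \frac{f^2-\delta}4\ \ge\ \frac{q^2}{16}-\delta.$$
For general $p$, put each $i$ into $E$ independently with probability $p_i$. Average the inequality and use the convexity of $q^2$. ∎

From now on, fix such an instance with $\delta=1/(32(r+1)^4)$.

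### B.4 The gadget

**Nodes and hubs.** The gadget with $m\le r+1$ layers is a forest with roots $\mathcal N_0=[N]$. For $j=1,\dots,m$, define its *slots*, *hubs* and *nodes* by
$$\mathcal S_j=\mathcal N_{j-1}\times D,\qquad
\mathcal C_j=(\mathcal S_j)^{R^j},\qquad
\mathcal N_j=\mathcal C_j\times[R^j].$$
A hub is thus a tuple of $R^j$ slots. The node $(c,a)$ has hub $c$ and lies in the slot $c_a$. If $c_a=(x,i)$, this node is a child of $x$. All slots of a layer contain equally many nodes. Only hubs will become variables.

We use two consequences of this definition.

- Every non-root ancestor of a uniform node is uniform in its layer, so its hub is spread.
- The hub of a uniform node in a fixed slot is spread, because its other coordinates are independent uniform slots.

**Demands.** A *demand* $T$ is a random subtree that starts at a uniform root. For each chosen node $x$ outside the last layer, draw a uniform test $Y$. For each $i\in Y$, add a uniform node of the slot $(x,i)$. All choices are independent. Let $\mathrm{hub}(T)$ be the set of hubs of the non-root nodes of $T$.

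The nodes of $T$ can be addressed by positions in a complete $2R$-ary tree of depth $m$, so $|\mathrm{hub}(T)|=O(1)$. Enumerating the random choices at all positions gives a polynomial-size list of demands, with repetitions, whose uniform distribution is the law of $T$.

Give a hub or node in layer $j\ge1$ the *mass* $\mu=1/|\mathcal C_j|$. The hubs have total mass $m$. The demand contains $R^j$ nodes of layer $j$ in expectation, and by induction all nodes of that layer are equally likely. Hence
$$\Pr[x\in T]=R^j/|\mathcal N_j|=\mu(x)\qquad(x\in\mathcal N_j).$$

**Lemma 3 (Completeness).** *In the Yes case there is an $(m-1)$-structure on the hubs, with parent sets $\mathrm{pa}_0$, and there are cliques $Q(T)\subseteq\mathrm{hub}(T)$ with $|Q(T)|\le m$ and*
$$\mathbb E\binom{|Q(T)|}2\ge e^{-2}\binom m2.$$

*Proof.* Call every root *planted*. A slot $(x,i)$ is planted if $x$ is planted and $i\in D^*$. A node is planted if its slot is. A fraction $R^{-j}$ of the slots of layer $j$ are planted.

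Call a planted node $(c,a)$ *sole* if $a$ is the only planted coordinate of $c$. Each hub has at most one sole node. If it has one, its parents are the hubs of the sole strict ancestors of that node. Otherwise it has no parents. These parent sets are cliques, so ordering the hubs by layer gives an $(m-1)$-structure.

Every demand has exactly one planted node in each layer, and these nodes form a path. Given the earlier ones, the planted node in layer $j$ is sole with probability $(1-R^{-j})^{R^j-1}\ge1/e$. Let $Q(T)$ consist of the hubs of the sole nodes on this path. ∎

**Lemma 4 (Soundness).** *In the No case, fix a $K$-structure on the hubs and a set $B$ of hubs. Let $\omega(T,B)$ be the size of a largest clique in $\mathrm{hub}(T)\cap B$. Then*
$$\mathbb E\binom{\omega(T,B)}2\le67\,\mu(B)+O(1/N).$$

*Proof.* Delete every edge with an endpoint outside $B$. What remains is a $K$-structure. Write $b=\mu(B)$.

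*Step 1: almost every hub serves at most one node.* Call a node *linked* if its hub is adjacent to the hub of one of its strict ancestors. Call a hub *bad* if it has at least two linked nodes.

Take a uniform $c\in\mathcal C_j$. Fix coordinates $a\ne a'$ and layers $1\le i,i'<j$. Let $u$ be the hub of the layer-$i$ ancestor of $(c,a)$, and let $u'$ be the hub of the layer-$i'$ ancestor of $(c,a')$. These are functions of $c_a$ and $c_{a'}$ respectively. They are independent and spread, and $c$ is spread conditionally on either one.

By part 3 of Lemma 1 and a union bound over $a,a',i,i'$, the bad hubs have mass $O(1/N)$. Each hub has $O(1)$ nodes, so $T$ contains a node of a bad hub with probability $O(1/N)$.

Let $\Lambda$ be the set of linked nodes whose hubs are not bad. These nodes have distinct hubs, all in $B$. Hence $\mu(\Lambda)\le b$.

*Step 2: cliques lie on paths.* Fix two positions of the demand, neither an ancestor of the other. Condition on the nodes and tests at all their strict ancestors. If both positions are occupied, their nodes are now independent and uniform in fixed slots. By part 2 of Lemma 1, their hubs are adjacent with probability $O(1/N)$.

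Thus, with probability $1-O(1/N)$, the demand has no bad hub, and no two of its incomparable nodes have adjacent hubs. On this event, take a clique in $\mathrm{hub}(T)\cap B$ and choose one node of $T$ for each of its members. These nodes lie on a path, and all but the topmost belong to $\Lambda$.

Let $X\le m$ be the largest number of nodes of $\Lambda$ on a downward path of $T$. We have shown that $\omega(T,B)\le X+1$ on this event. Since always $\omega(T,B)\le K+1$,
$$\mathbb E\binom{\omega(T,B)}2\le\sum_{s=1}^m s\Pr[X\ge s]+O(1/N).\tag{4}$$

*Step 3: long chains are unlikely.* Let $A_\ell$ consist of the nodes of $\Lambda$ with exactly $\ell-1$ strict ancestors in $\Lambda$. Put $M_\ell=\mu(A_\ell)$, so that $\sum_\ell M_\ell\le b$.

Fix $s$. For a non-root node $x$, let $h(x)$ be the probability that $T$ contains a node of $A_s$ at or below $x$. Then $q(x)=h(x)/\mu(x)$ is the same probability conditioned on $x\in T$. For $\ell\le s$, put $H_\ell=\sum_{x\in A_\ell}h(x)$. We have
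$$\Pr[X\ge s]\le H_1,\qquad H_\ell\le M_\ell,\qquad H_s=M_s.$$

Let $x\in A_\ell$ with $\ell<s$. Let $p_i$ be the average of $q$ over the slot $(x,i)$, or $0$ if $x$ is in the last layer. Different branches of a demand are independent, so $q(x)=\mathbb E[1-\prod_{i\in Y}(1-p_i)]$. Every path from $x$ to $A_s$ meets $A_{\ell+1}$. A union bound and (3) therefore give
$$\sum_{\substack{z\in A_{\ell+1}\\ z\text{ below }x}}h(z)
\ \ge\sum_{y\text{ child of }x}h(y)
=\mu(x)\sum_i\Pr[i\in Y]\,p_i
\ \ge\ \mu(x)\Big(q(x)+\frac{q(x)^2}{16}-\delta\Big).$$

Suppose that $H_1>b/m^2$. Then $A_s$ is nonempty, so $M_1,\dots,M_s>0$. Sum the last inequality over $x\in A_\ell$ and apply Cauchy–Schwarz:
$$H_{\ell+1}\ge H_\ell+\frac{H_\ell^2}{16M_\ell}-\delta M_\ell.\tag{5}$$
If $H_\ell>b/m^2$, then $H_\ell>M_\ell/m^2$. Since $\delta\le1/(32m^4)$, the error term $\delta M_\ell$ is then at most $H_\ell^2/(32M_\ell)$. By induction, for every $\ell<s$,
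$$H_{\ell+1}\ge H_\ell\Big(1+\frac{H_\ell}{32M_\ell}\Big),
\qquad\text{and so}\qquad
\frac1{H_\ell}-\frac1{H_{\ell+1}}\ge\frac1{32M_\ell+H_\ell}\ge\frac1{33M_\ell}.$$
Telescoping and using $H_s=M_s$ yields
$$\frac1{H_1}\ge\frac1{33}\sum_{\ell=1}^s\frac1{M_\ell}.\tag{6}$$
By Cauchy–Schwarz, $(s(s+1)/2)^2\le\big(\sum_{\ell\le s}\ell^2M_\ell\big)\big(\sum_{\ell\le s}1/M_\ell\big)$. Whether or not $H_1>b/m^2$, we obtain
$$\Pr[X\ge s]\le\frac b{m^2}+\frac{132}{s^2(s+1)^2}\sum_{\ell\le s}\ell^2M_\ell.$$

*Step 4: summation.* We have
$$\sum_{s\ge\ell}\frac1{s(s+1)^2}\le\frac12\sum_{s\ge\ell}\Big(\frac1{s^2}-\frac1{(s+1)^2}\Big)=\frac1{2\ell^2}.$$
The sum in (4) is therefore at most $b+66\sum_\ell M_\ell\le67b$. ∎

### B.5 Proof of Theorem 2

**Construction.** For $t=1,\dots,r+1$, let $\Gamma_t$ be the gadget with $m_t=r+2-t$ layers. Let $\mathcal L_t$ be its list of demands, with repeated entries treated as distinct.

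We define *stems* recursively. A stem $\xi$ has a vertex set $V(\xi)$ and a *site*, which is a copy of a gadget. There is one $0$-stem. Its vertex set is empty, and its site is a copy of $\Gamma_1$.

For $1\le t\le r$, each $(t-1)$-stem $\xi$ and each $T\in\mathcal L_t$, create a fresh copy $\Gamma[\xi,T]$ of $\Gamma_{t+1}$. Regard $T$ as a demand in the site of $\xi$. Every two-element set $P\subseteq\mathrm{hub}(T)$ defines a $t$-stem $(\xi,T,P)$, with vertex set $V(\xi)\cup P$ and site $\Gamma[\xi,T]$. All choices of $P$ share this site.

The variables are the hubs of all copies. The hyperedges are the sets $V(\xi)\cup\{c\}$, where $\xi$ is an $r$-stem and $c$ is a hub of its site. They have size $2r+1$. They are distinct, because $c$ determines everything in $\xi$ except the last pair. The construction has polynomial size.

Fix a structure $G$. For a stem $\xi$, let $B_\xi$ be the set of hubs $c$ of its site for which $V(\xi)\cup\{c\}$ is a clique. Define
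$$F_t=\frac1{|\mathcal L_1|\cdots|\mathcal L_t|}\sum_{\xi\text{ a }t\text{-stem}}\mu(B_\xi).$$
Then $F_0=m_1$. The gadget $\Gamma_{r+1}$ has one layer, so all its hubs have the same mass. Hence $\mathrm{cov}(G)$ equals $F_r$ times a known factor that does not depend on $G$.

**Yes case.** Use the parent sets $\mathrm{pa}_0$ and cliques $Q(T)$ of Lemma 3 in each gadget. Call a stem *good* if every pair $P$ in it lies in the corresponding $Q(T)$.

Order the copies by $t$, and the hubs within a copy by layer. In the first copy use the parents $\mathrm{pa}_0$. If $\xi$ is a good $(t-1)$-stem, give each hub $c$ of $\Gamma[\xi,T]$ the parents
$$\mathrm{pa}(c)=V(\xi)\cup Q(T)\cup\mathrm{pa}_0(c).$$
All remaining hubs have no parents.

We claim that for every good stem $\xi$, the set $V(\xi)$ is a clique and is completely joined to the site of $\xi$. This is trivial for the $0$-stem. If it holds for $\xi$, then $V(\xi)\cup Q(T)$ is a clique, and by construction it is completely joined to $\Gamma[\xi,T]$. The claim follows for every good extension $(\xi,T,P)$. The same argument shows that $\mathrm{pa}(c)$ is a clique. Its size is at most
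$$2(t-1)+m_t+(m_{t+1}-1)=2r\le k,$$
so we have defined a $k$-structure.

Every good $r$-stem has $\mu(B_\xi)=1$. Since $2e^2<14.8$,
$$F_r\ge\prod_{t=1}^re^{-2}\binom{m_t}2\ge\frac{r!\,(r+1)!}{14.8^r}.\tag{7}$$

**No case.** Fix a $K$-structure, a $(t-1)$-stem $\xi$ and a demand $T\in\mathcal L_t$. Then
$$\sum_P\mu(B_{(\xi,T,P)})=\sum_{c\in\Gamma[\xi,T]}\mu(c)\cdot\#\{P:\ V(\xi)\cup P\cup\{c\}\text{ is a clique}\}.$$
Only $O(1)$ hubs $c$ are parents of a member of $\mathrm{hub}(T)$. Each has mass at most $1/N$, so together they contribute $O(1/N)$.

For any other $c$, its neighbors in $\mathrm{hub}(T)$ are among its parents, and therefore form a clique. Every counted pair lies in this clique and in $B_\xi$. The hubs of $\Gamma[\xi,T]$ have total mass $m_{t+1}$, so
$$\sum_P\mu(B_{(\xi,T,P)})\le m_{t+1}\binom{\omega(T,B_\xi)}2+O(1/N).$$

The restriction of $G$ to the site of $\xi$ is a $K$-structure, so we may average over $T$ using Lemma 4. We then sum over $\xi$. There are $O(|\mathcal L_1|\cdots|\mathcal L_{t-1}|)$ such stems, which gives
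$$F_t\le67\,m_{t+1}F_{t-1}+O(1/N).$$
Iterating from $F_0=m_1$ yields
$$F_r\le67^r(r+1)!+O(1/N).\tag{8}$$

**The gap.** As $N$ grows, the ratio between the bounds (7) and (8) tends to $r!/991.6^r$. Choose $N$ to be a sufficiently large constant, and apply Proposition 1 with $d=2r+1$ and a sufficiently small $\varepsilon$. The resulting lower bound on $\mathrm{OPT}_k$ in the Yes case exceeds the upper bound on $\mathrm{OPT}_K$ in the No case by a factor greater than $r!/1000^r$. ∎
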